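# Learning a subspace when every training signal is clipped: a sharp identification threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised declipping has been justified by the fact that a scale-invariant signal set is determined by its clipped measurements. That argument only uses signals with no clipped entry, which are often absent from the training data. We ask what can be learned when each training signal keeps at most $q$ unclipped entries. Scale invariance alone then fails, and the equivariant loss can have zero-loss solutions with arbitrarily large error. Linear subspaces, however, remain identifiable under extreme clipping. For a random $k$-dimensional subspace of $\mathbb R^n$, with $n/k\to\infty$ and $\log n=o(k)$, we prove a sharp threshold at
$$q=\frac{k}{2e\log(n/k)}.$$
Above it, no other subspace produces the same measurements. Below it, a subspace at a constant angle does. Exact identification therefore needs only a vanishing fraction of the $k+1$ entries required with missing data, and it is possible even when almost no training signal can be recovered.

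## 1 Introduction

A saturating sensor records
$$y=\eta(x),\qquad \eta(x)_j=\max(-1,\min(x_j,1)),$$
where the signal $x$ lies in an unknown set $\mathcal X\subset\mathbb R^n$. Learning to declip without ground truth raises the question of *model identification*: do the measurements determine $\mathcal X$?

Sechaud, Jacques, Abry and Tachella (2026) answer yes when $\mathcal X$ is a cone. Their proof collects the measurements with no clipped entry and rescales them. Three of their four experiments are trained without any such measurement. Unclipped audio segments are discarded, each image has between 5% and 15% of its pixels saturated, and each vector of their random-subspace dataset is scaled to have a prescribed proportion of clipped entries. This suggests the following question.

*If every training signal is clipped, how many entries of each must survive for the signal set to be identifiable?*

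For a $k$-dimensional subspace the natural guess is $k+1$, because any $k$ entries of a generic subspace are unconstrained. At the other extreme, when nothing survives, the data are one-bit measurements, which cannot identify a generic subspace. We locate the transition between these regimes. Our contributions are the following.

- We show that scale invariance does not identify the signal set from always-clipped data, and we construct spurious global minimizers of the equivariant loss.
- We show that about $k/2$ unclipped entries identify almost every $k$-dimensional subspace, with an explicit bound in finite dimensions.
- We prove that the threshold for a random subspace is $(1+o(1))\,k/(2e\log(n/k))$, and that even approximate identification fails below it.

Section 2 discusses earlier work. Section 3 contains the identification results, and Section 4 treats the training loss. The probabilistic part of the main proof is in the appendix.

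## 2 Related work

### 2.1 Model identification from incomplete data

Tachella, Chen and Davies (2023) identify low-dimensional sets from linear measurements, with more measurements per signal than the dimension of the set. Pimentel-Alarcón, Nowak and Boston (2015) characterize the patterns of observed entries that identify a generic $k$-dimensional subspace. In that setting, a signal with at most $k$ observed entries imposes no constraint. Tachella and Jacques (2023) bound the unavoidable identification error from one-bit data.

For clipping, the identification result known to us is Proposition 2 of Sechaud et al. (2026), which uses signals with all $n$ entries unclipped. We know of no earlier exact identification result from the measurement set with fewer than $k$ unclipped entries per signal.

### 2.2 Signal recovery from saturated measurements

Foucart and Needham (2016) and Abdalla, Freeman, Ramos and Taylor (2025) recover signals when the model is known. Teshima et al. (2019) complete a clipped low-rank matrix. All these results determine the individual signals, which is generically impossible at the clipping levels considered here (Section 3.4).

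### 2.3 Random polytopes and generic configurations

The quantity $k/(2e\log(n/k))$ comes from Donoho and Tanner (2009), who proved that random projections of cross-polytopes are neighborly up to this order. Their theorem is the main input to our negative result. Our positive result uses a counting inequality for generic subspaces due to Athanasiadis (1999), also obtained in coding theory by Brakensiek, Gopi and Makam (2023).

## 3 Analysis for model identification and signal recovery

### 3.1 Problem formulation

Let $U(x)=\{j:|x_j|<1\}$ be the set of unclipped entries of $x$. The measurement set at level $q$ is
$$\mathcal Y_q(\mathcal X)=\{\eta(x):x\in\mathcal X,\ |U(x)|\le q\}.$$
The case $q=n$ is that of Sechaud et al., and $q=0$ gives one-bit data. Allowing fewer than $q$ unclipped entries is natural, because $\eta(g\,\eta(x))=\eta(gx)$ for $g\ge1$, so a measurement can always be clipped further. As in the source paper, we observe the whole measurement set and make no use of a distribution on it.

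**Definition 1.** A linear subspace $V\subset\mathbb R^n$ is *identified at level $q$* if no other linear subspace $V'$, of any dimension, satisfies $\mathcal Y_q(V')=\mathcal Y_q(V)$.

Identification at one level implies identification at all higher levels.

Throughout, $\dim V=k$ with $1\le k<n$. We write $x_I$ for the restriction of $x$ to $I$, padded with zeros when needed, and $\|\cdot\|$ for the Euclidean or operator norm. A *random subspace* is the range of an $n\times k$ matrix $A$ with independent $\mathcal N(0,1)$ entries, and "almost every" refers to this law.

Almost every $V$ is in *general position*, meaning that $x\mapsto x_B$ is a bijection from $V$ to $\mathbb R^B$ whenever $|B|=k$. In that case, the vectors of $V^\perp$ supported in a set $C$ form a space of dimension $(|C|-k)_+$. If $|C|=k+1$, this space is spanned by a vector $c$ with support exactly $C$, called a *circuit*. The restriction of $V$ to $C$ is then the hyperplane orthogonal to $c$.

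### 3.2 Scale invariance is not enough

Fix $q\le n-2$. Let $\tau(x)$ be the $(q+1)$-th smallest of $|x_1|,\dots,|x_n|$, and let $\eta_t$ denote clipping at height $t$. For $\gamma>0$, define
$$\Phi_\gamma(x)=\eta_{\tau(x)}(x)+\gamma\big(x-\eta_{\tau(x)}(x)\big).$$
This map stretches the peaks of a signal by the factor $\gamma$. For $\gamma\ne1$, it changes the direction of every $x$ with $0<\tau(x)<\|x\|_\infty$.

**Proposition 1.** The map $\Phi_\gamma$ is positively homogeneous, bi-Lipschitz, and commutes with signed permutations. For every set $\mathcal X$, we have $\mathcal Y_q(\Phi_\gamma\mathcal X)=\mathcal Y_q(\mathcal X)$.

*Proof.* Homogeneity, Lipschitz continuity and commutation follow from the formula. The map applies to all entries of $x$ the same odd increasing function, which fixes $[-\tau(x),\tau(x)]$. It therefore preserves $\tau$, and its inverse is $\Phi_{1/\gamma}$. Finally, $|U(x)|\le q$ is equivalent to $\tau(x)\ge1$, and in that case $\eta(\Phi_\gamma x)=\eta(x)$. ∎

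A cone and its stretched versions thus have the same data, the same dimension, and the same invariances under shifts and flips. More structure is needed, and we turn to subspaces.

### 3.3 Model identification for subspaces

For $s\in\{-1,0,1\}^n$, let $Z(s)=\{j:s_j=0\}$. The relatively open face of the cube with center $s$ is
$$F_s=\{y:\ |y_j|<1\text{ for }j\in Z(s),\ \ y_j=s_j\text{ otherwise}\}.$$
The set $\mathcal Y_q(V)$ is the part of $\eta(V)$ lying in faces of dimension at most $q$. Note that $s\in\eta(V)$ if and only if $s\in\operatorname{sign}(V)$. Define
$$K_s(V)=\{c\in V^\perp:\ s_jc_j\ge0\text{ for all }j\}.$$

**Lemma 1.** For any subspace $V$, a point $y\in F_s$ belongs to $\eta(V)$ if and only if $\langle c,y\rangle\le0$ for all $c\in K_s(V)$.

*Proof.* We have $\eta^{-1}(y)=y+N$, where $N=\{v:v_{Z(s)}=0,\ s_jv_j\ge0\text{ for all }j\}$. So $y\in\eta(V)$ means $y\in V-N$. This is a closed polyhedral cone, and its polar is $K_s(V)$. ∎

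We say that $V$ satisfies $\mathrm{NSP}(q)$ if
$$\|c_I\|_1<\|c_{I^c}\|_1\quad\text{for all }c\in V^\perp\setminus\{0\}\text{ and all }|I|\le q.$$
This is the null space property of compressed sensing for $A^\top$. When it holds, the data at level $q$ depend only on sign patterns.

**Proposition 2.** If $V$ satisfies $\mathrm{NSP}(q)$, then $\mathcal Y_q(V)$ is the union of the faces $F_s$ with $s\in\operatorname{sign}(V)$ and $|Z(s)|\le q$.

*Proof.* Let $I=Z(s)$ have size at most $q$. For $y\in F_s$ and nonzero $c\in K_s(V)$,
$$\langle c,y\rangle\ge\|c_{I^c}\|_1-\|c_I\|_1>0.$$
By Lemma 1, $\eta(V)$ contains $F_s$ if $K_s(V)=\{0\}$, and misses $F_s$ otherwise. The center $s$ decides which case occurs. ∎

Any further information must come from faces that are only partly filled.

**Definition 2.** A face $F_s$ is *cut* by $V$ if it meets $\eta(V)$ but $s\notin\eta(V)$.

The next lemma is the key step. The boundary of the data in a cut face reveals a full linear relation among $k+1$ entries, although these entries need never be unclipped together.

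**Lemma 2.** Let $V$ be in general position, and let $F_s$ be a cut face with $2\le|Z(s)|\le\min(k,q-1)$. There is a circuit $c\in V^\perp$ whose support contains $Z(s)$, and which is orthogonal to every subspace $V'$ with $\mathcal Y_q(V')=\mathcal Y_q(V)$.

*Proof.* Put $I=Z(s)$, $p=|I|$ and $P=\eta(V)\cap F_s$.

**Choice of the circuit.** The cone $K_s(V)$ contains no line, because no nonzero vector of $V^\perp$ is supported in $I$. It is therefore generated by finitely many extreme rays. Let $c$ span one of them, and put $C=I\cup\operatorname{supp}c$. If $\tilde c\in V^\perp$ is supported in $C$, then $c\pm\delta\tilde c\in K_s(V)$ for small $\delta$, so $\tilde c$ is a multiple of $c$. Hence $|C|=k+1$, and $c$ is a circuit with support $C\supset I$.

The convex set $P$ has nonempty interior in $F_s$. To see this, scale a preimage up slightly and then perturb its entries in $I$, which is possible as $p\le k$. Since $P\ne F_s$, Lemma 1 shows that, for some extreme $c$, the boundary of $P$ in $F_s$ contains a nonempty open subset $O$ of $F_s\cap c^\perp$. Fix this $c$ and put $T=C\setminus I$.

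**Choice of a boundary point.** If $x\in V$ and $y=\eta(x)\in O$, then
$$0=\langle c,x-y\rangle=\sum_{l\in T}|c_l|\,(|x_l|-1),$$
so $x_C=y_C$. As $y$ ranges over $O$, the point $x$ ranges over an open subset of the $(p-1)$-dimensional affine space $\{x\in V:x_T=s_T\}$. Since $|T|\le k-1$, no coordinate outside $T$ is constant on this space. We can thus fix $y\in O$ whose preimage satisfies $|x_j|>1$ for all $j\notin C$.

Call $v$ *admissible* if $\langle c,v\rangle=0$ and, for some $l\in T$, it is supported in $I\cup\{l\}$ with $s_lv_l\le0$. Then $v_C$ extends to a vector $\tilde v\in V$, and for small $\delta>0$,
$$y+\delta v=\eta(x+\delta\tilde v)\in\mathcal Y_q(V).$$

**Comparison with $V'$.** Suppose $\mathcal Y_q(V')=\mathcal Y_q(V)$. Then $y$ is a boundary point of $\eta(V')\cap F_s=P$. As $K_s(V')$ is finitely generated, Lemma 1 gives a nonzero $c'\in K_s(V')$ with $\langle c',y\rangle=0$.

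Setting an entry of $s$ to zero only enlarges $K_s(V')$. Applying Lemma 1 to $y+\delta v$ therefore gives $\langle c',v\rangle\le0$ for every admissible $v$. Taking $\pm v$ supported in $I$ shows that $c'_I=\lambda c_I$ for some $\lambda$. The equations $\langle c,y\rangle=\langle c',y\rangle=0$ then yield
$$\|c'_{I^c}\|_1=\lambda\|c_T\|_1,\tag{1}$$
and $\lambda>0$ because $c'\ne0$.

For $l\in T$, the vector $v=c_I/\|c_I\|^2-e_l/c_l$ is admissible, and gives $c'_l/c_l\ge\lambda$. Together with (1), this forces $c'_T=\lambda c_T$ and $c'=0$ outside $C$. Thus $c=c'/\lambda\in V'^\perp$. ∎

It remains to find enough circuits to span $V^\perp$. We use the following known fact (Athanasiadis, 1999; see also Brakensiek et al., 2023, Theorem 1.12 and Proposition 2.1). For almost every $V$, every $w\in\mathbb R^n$, and all distinct $x^1,\dots,x^m\in V$ with $m\ge2$, if the agreement sets $B_i=\{j:x^i_j=w_j\}$ all have more than $k$ elements, then
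$$\sum_{i=1}^m(|B_i|-k)<n-k.\tag{2}$$

**Proposition 3.** Let $2\le r\le k$ satisfy
$$(n-k)\binom{k+1}{r}\le\binom nr.\tag{3}$$
The following holds for almost every $V$. If every $r$-element set of indices is contained in $Z(s)$ for some cut face with $|Z(s)|\le\min(k,q-1)$, then $V$ is identified at level $q$.

*Proof.* Let $\mathcal Y_q(V')=\mathcal Y_q(V)$, and suppose that $w\in V'\setminus V$. List the points of $V$ that agree with $w$ in more than $k$ entries, and let $B_1,\dots,B_m$ be their agreement sets. The list is finite by general position. Inequality (2) also holds if $m\le1$, because $w\notin V$.

By Lemma 2, each $r$-element set lies in the support $C$ of a circuit orthogonal to $w$. Then $w_C$ extends to a point of $V$, so $C$ is contained in some $B_i$. Hence $\binom nr\le\sum_i\binom{|B_i|}r$.

On the other hand, the inequality
$$\binom br\le\frac{b-k}{n-k}\binom nr$$
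holds at $b=k+1$ by (3), and at $b=n$. By convexity it holds for all integers in between. Summing over the $B_i$ and using (2) gives $\sum_i\binom{|B_i|}r<\binom nr$, a contradiction. So $V'\subset V$.

A $d$-dimensional subspace meets at most $2\sum_{i<d}\binom{n-1}i$ open orthants, with equality in general position (Cover, 1965). Since $\mathcal Y_0(V')=\mathcal Y_0(V)$, we get $\dim V'\ge k$, and so $V'=V$. ∎

To place a prescribed set $J$ of size $r<k$ in a cut face, consider
$$V_J=\{x_{J^c}:x\in V,\ x_J=0\}\subset\mathbb R^{J^c}.$$
If $V$ is random, conditioning on the rows of $A$ in $J$ shows that $V_J$ is a random $(k-r)$-dimensional subspace of $\mathbb R^{n-r}$. Directly from Definition 2,
$$F_s\text{ is cut by }V_J\quad\Longrightarrow\quad F_{(0_J,\,s)}\text{ is cut by }V.\tag{4}$$
Identification is thereby reduced to the existence of one low-dimensional cut face for each $V_J$.

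**Theorem 1.** If $2\le r<k$ satisfies (3), then almost every $k$-dimensional subspace of $\mathbb R^n$ is identified at level $\lfloor(k+r)/2\rfloor+2$.

*Proof.* We first show that almost every $V$ cuts a face of dimension at most $\lfloor k/2\rfloor+1$. Almost surely, no point of $V$ has $k+1$ entries of magnitude $1$.

Let $\sigma$ be the sign vector of an open orthant met by $V$, and let $x^0$ be a vertex of $\{x\in V:\sigma_jx_j\ge1\text{ for all }j\}$. Its entries have magnitude $1$ on a set $B$ of size $k$, and larger magnitude elsewhere. Parametrize $V$ by $x_B$, and walk from $x^0$ to $-x^0$ along edges of $[-1,1]^B$.

The entries outside $B$ change sign, so there is a first point $x$ at which some $j\notin B$ has $|x_j|=1$. This point is not a vertex of $[-1,1]^B$. Thus exactly one $i\in B$ has $|x_i|<1$, and all entries outside $C=B\cup\{j\}$ have magnitude greater than $1$.

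Choose the sign of the circuit $c$ on $C$ so that $T=\{l\in C\setminus\{i\}:c_lx_l>0\}$ has at least $\lceil k/2\rceil$ elements. Shrink the entries in $C\setminus(T\cup\{i\})$ slightly, and adjust $x_i$ to keep $\langle c,x\rangle=0$. The corresponding point of $V$ is mapped to a face $F_s$ with $Z(s)=C\setminus T$. This face is cut, since $c\in K_s(V)$ and $\langle c,s\rangle=\|c_T\|_1>0$.

Apply this to each $V_J$. By (4), every $r$-element set $J$ lies in a cut face of dimension at most $\lfloor(k+r)/2\rfloor+1\le k$. Proposition 3 concludes. ∎

**Example 1.** The synthetic dataset of Sechaud et al. has $n=100$. For $k=20$ we may take $r=3$, so $13$ unclipped entries suffice. For $k=50$ we may take $r=6$, so $30$ suffice.

**Remark 1.** For hyperplanes with $k\ge3$, we may take $r=2$, and Theorem 1 gives the level $\lfloor k/2\rfloor+3$. This is optimal up to an additive $2$. Indeed, all hyperplanes whose normal is close to $(1,\dots,1)$ share their sign patterns and satisfy $\mathrm{NSP}(\lfloor k/2\rfloor)$, so Proposition 2 applies to them.

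When $n$ is much larger than $k$, far fewer entries are needed. This is our main result.

**Theorem 2.** Let $k\to\infty$, $n/k\to\infty$ and $\log n=o(k)$. Let $V$ be a random $k$-dimensional subspace of $\mathbb R^n$. Fix $\alpha>0$ and put $q=\lfloor\alpha k/\log(n/k)\rfloor$.

1. If $\alpha>1/(2e)$, then $V$ is identified at level $q$ with probability tending to one.
2. If $\alpha<1/(2e)$, there is a constant $\varphi=\varphi(\alpha)>0$ such that, with probability tending to one, some $k$-dimensional subspace $V'$ satisfies $\mathcal Y_q(V')=\mathcal Y_q(V)$ and has all its principal angles with $V$ at least $\varphi$.

The proof is in the appendix. For the first part, we select about $q$ rows of $A$ with an unusually short sum, and nearly cancel this sum using other rows at a small $\ell_1$ cost. The resulting approximate relation forces a cut face. For the second part, we show that the null space property survives when half of the coordinates are multiplied by a constant.

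### 3.4 Signal recovery

Let $q<k$, and let $x\in V$ have at most $q$ unclipped entries and no entry of magnitude exactly $1$. Then $\eta(x+v)=\eta(x)$ for every small $v\in V$ vanishing on $U(x)$. These vectors span at least $k-q$ dimensions, so $x$ cannot be recovered even when $V$ is known.

Model identification therefore needs asymptotically $2e\log(n/k)$ times fewer unclipped entries than recovery of a generic training signal. The information used in Lemma 2 lies in the boundary of the measurement set, not in any single typical measurement.

## 4 Consequences for self-supervised learning

Sechaud et al. train a reconstruction function $f$ on measurements $y_i=\eta(x_i)$. Their loss has a consistency term, which vanishes when $\eta(f(y_i))=y_i$, and an equivariance term
$$\sum_i\mathbb E_g\big\|gf(y_i)-f\big(\eta(gf(y_i))\big)\big\|^2,\qquad 0<g\le g_{\max},$$
where $g_{\max}\ge1$. Their bias-free architecture makes $f$ positively homogeneous. None of these constraints removes the ambiguity of Proposition 1.

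**Proposition 4.** Suppose that $|U(x_i)|\le q\le n-2$ for all $i$. Let $f$ be positively homogeneous, with $f(\eta(gx_i))=gx_i$ for all $i$ and all $0<g\le g_{\max}$. For every $\gamma>0$, the function $f_\gamma=\Phi_\gamma\circ f\circ\Phi_{1/\gamma}$ is positively homogeneous, has zero loss, and satisfies $f_\gamma(y_i)=\Phi_\gamma(x_i)$.

*Proof.* Since $\eta(\Phi_\gamma x_i)=y_i$ and $\Phi_\gamma$ is homogeneous, it suffices to show that $f_\gamma(\eta(\Phi_\gamma x))=\Phi_\gamma x$ for $x=gx_i$.

If $\tau(x)\ge1$, then $\eta(\Phi_\gamma x)=\eta(x)$, and this point is fixed by $\Phi_{1/\gamma}$. The claim follows.

If $\tau(x)<1$, put $t=\tau(x)+(1-\tau(x))/\gamma$. Then $\eta(\Phi_\gamma x)=\Phi_\gamma(\eta_t(x))$. Moreover $g/t<1/\tau(x_i)\le1$, so $f(\eta_t(x))=t\,f(\eta(x/t))=x$. ∎

The error of $f_\gamma$ grows without bound with $\gamma$ as soon as some $\|x_i\|_\infty>\tau(x_i)$. The proposition does not say that training finds these solutions. It shows that, on always-clipped data, something beyond the loss and homogeneity must exclude them.

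## 5 Conclusion

When all training signals are clipped, scale invariance no longer determines the signal set, but linear structure can. For a random subspace, the transition from constant error to exact identification occurs at $k/(2e\log(n/k))$ unclipped entries per signal.

These results concern the full, noiseless measurement set, and give neither a sample complexity nor an efficient algorithm. We also leave open the sharp threshold for bounded $n/k$, and whether the inclusion $\mathcal Y_q(V)\subset\eta(V')$ with $\dim V'=k$ already forces $V'=V$ at the same level.

## A Appendix: Proof of Theorem 2

Let $a_1,\dots,a_n$ be the rows of $A$, and let $A_S$ be the submatrix with rows in $S$. Put $L=\log(n/k)$, so that $L\to\infty$ and $L=o(k)$. All inequalities below are asserted for large $k$. An event is *very likely* if it fails with probability $e^{-\Omega(k)}$, where the implied constant depends only on the fixed parameters.

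We use standard Chernoff bounds and Gaussian concentration. In particular, the singular values of an $m\times m'$ Gaussian matrix with $m\ge m'$ lie within $\sqrt{m'}+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$.

### A.1 Uniform properties of the rows

Parts (a) and (b) of the next lemma are versions of known estimates (Gluskin, 1989; Jacques et al., 2013). We prove them in the form needed here.

**Lemma 3.** Fix $\varepsilon\in(0,1/4)$ and $\beta\in(0,1)$. Put $G=(1-\varepsilon)\sqrt{2L}$ and $R=e^{(1+\beta)L}$, and let $h=\Theta(k/L)$ be an integer. The following events are very likely.

(a) We have $\|a_j\|^2\le2k$ for all $j$, and $\max_j\langle a_j,v\rangle\ge G$ for every unit vector $v$.

(b) Any unit vectors $z,z'$ with $\langle a_j,z\rangle\langle a_j,z'\rangle\ge0$ for all $j$ satisfy $\|z-z'\|\le e^{-(1-\beta)L}$.

(c) For every $S$ with $1\le|S|\le k/4$ and every $b\in\{1-\varepsilon,1\}^S$, there is a vector $z$ such that $A_Sz=b$, $\|z\|\le2R$ and $|U(Az)\setminus S|<h$.

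*Proof.* (a) The bound on the norms follows from a union bound, since $\log n=o(k)$.

For a fixed unit vector $v$, a row satisfies $\langle a_j,v\rangle\ge G+1$ with probability at least $e^{-(1-\varepsilon)L}$. So more than $k$ rows do, except with probability $\exp(-ke^{\varepsilon L}/8)$. This is very likely to hold at all points of an $(e^{-L/2}/3)$-net of the sphere of size at most $(9e^{L/2})^k$.

It is also very likely that $\|A\|\le3\sqrt n$. Passing from a unit vector $v$ to its nearest net point then changes $Av$ by at most $\sqrt k$ in norm. At most $k$ entries change by more than $1$, which proves (a).

(b) The wedge $\{a:\langle a,z\rangle>0>\langle a,z'\rangle\}$ has Gaussian measure at least $\|z-z'\|/(2\pi)$. Such wedges cut out at most $(2en/k)^{2k}$ subsets of any $2n$ points. By the $\epsilon$-net theorem (Blumer et al., 1989), the probability that some wedge of measure greater than $\xi$ contains no row is at most
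$$2(2en/k)^{2k}\,2^{-\xi n/2}.$$
Take $\xi=e^{-(1-\beta)L}/(2\pi)$. Then $\xi n=ke^{\beta L}/(2\pi)$, which is much larger than $kL$.

(c) There are at most $(8en/k)^{k/4}\le e^{kL/2}$ pairs $(S,b)$. Fix one, and let $z^0$ be the least-norm solution of $A_Sz=b$. Then $\|z^0\|^2=b^\top(A_SA_S^\top)^{-1}b$ has the law of $\|b\|^2/\chi^2_m$, where $m=k-|S|+1\ge3k/4$. Since $\|b\|^2\le m$,
$$\mathbb P(\|z^0\|>e^L)\le\mathbb P(\chi_m^2\le e^{-2L}m)\le e^{(1-2L)m/2}\le e^{-2kL/3}.$$

Given $A_S$, choose $\lceil k/2\rceil$ orthonormal vectors $v_i\in\ker A_S$, and put $z^i=z^0+Rv_i$. Condition also on the numbers $\langle a_j,z^0\rangle$ for $j\notin S$. Since $z^0$ is orthogonal to $\ker A_S$, the variables $\langle a_j,v_i\rangle$ with $j\notin S$ remain independent standard Gaussians.

The events $|\langle a_j,z^i\rangle|<1$ are therefore conditionally independent, and each has probability at most $1/R$. For a given $i$, at least $h$ of them occur with probability at most
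$$\binom nhR^{-h}\le\Big(\frac{ek}{h}\,e^{-\beta L}\Big)^h\le e^{-2L},$$
because $k/h=O(L)$ and $h\to\infty$. This happens for all $i$ with probability at most $e^{-kL}$. A union bound over $(S,b)$ concludes. ∎

### A.2 A short sum of rows

The constant $1/(2e)$ enters the first part of the theorem through the next lemma. We combine a second moment estimate with concentration, following an idea of Frieze (1990).

**Lemma 4.** Let $\alpha>1/(2e)$ and $p=\lfloor\alpha k/L\rfloor$. It is very likely that some set $I_0$ of $p$ rows satisfies $\|\sum_{i\in I_0}a_i\|^2\le pk/e$.

*Proof.* The function $(\nu-1-\log\nu)/2$ equals $1/(2e)$ at $\nu=1/e$. Choose $\nu<1/e$ at which its value $\Lambda$ is less than $\alpha$.

Take $p$ disjoint blocks of $N=\lfloor n/p\rfloor\ge e^L$ rows. For each choice $\omega$ of one row per block, let $X_\omega$ be the sum of the chosen rows divided by $\sqrt p$. This is a standard Gaussian vector. By Cramér's theorem, the event $E_\omega=\{\|X_\omega\|^2\le\nu k\}$ has probability $e^{-k\Lambda+o(k)}$.

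If $\omega$ and $\omega'$ agree in $\rho p$ blocks, then $X_\omega$ and $X_{\omega'}$ have correlation $\rho$. Put
$$t=\frac1\nu-1,\qquad\theta=\frac{1-\rho}{1+\rho},\qquad\psi(\theta)=\frac{\log(1+\theta t)-\theta t\nu}{2}.$$
The Chernoff bound with parameter $\sigma=t/(1+\rho)$ gives
$$\mathbb P(E_\omega\cap E_{\omega'})\le e^{\sigma\nu k}\,\mathbb E\,e^{-\sigma(\|X_\omega\|^2+\|X_{\omega'}\|^2)/2}=e^{-k(\psi(1)+\psi(\theta))}.$$

We have $\psi(0)=0$, $\psi(1)=\Lambda$, $\psi'(1)=0$ and $\psi'''>0$. By Hermite interpolation at the nodes $0,1,1$, there is $\zeta\in[0,1]$ with
$$\psi(\theta)=(2\theta-\theta^2)\Lambda+\frac{\psi'''(\zeta)}6\,\theta(1-\theta)^2\ \ge\ \frac{2\theta}{1+\theta}\Lambda=(1-\rho)\Lambda.$$

Let $W$ count the events $E_\omega$ that occur. Since $pL\ge k\Lambda$,
$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\le e^{o(k)}\sum_{\ell=0}^p\binom p\ell N^{-\ell}e^{k\Lambda\ell/p}\le2^pe^{o(k)}=e^{o(k)}.$$
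Thus $M=\min_\omega\|X_\omega\|$ is at most $\sqrt{\nu k}$ with probability at least $e^{-o(k)}$.

The variable $M$ is a $1$-Lipschitz function of the entries of $A$. Gaussian concentration first gives $\mathbb EM\le\sqrt{\nu k}+o(\sqrt k)$, and then shows that $M\le\sqrt{k/e}$ is very likely. ∎

### A.3 Identification above the threshold

**Lemma 5.** For every $\alpha_1>1/(2e)$, it is very likely that $V$ cuts a face of dimension at most $\alpha_1k/L$.

*Proof.* Fix $\alpha_0\in(1/(2e),\alpha_1)$. Choose $\varepsilon\in(0,1/4)$ so small that
$$(1+\varepsilon)\alpha_0\le\alpha_1\qquad\text{and}\qquad\frac1{(1-\varepsilon)^2\sqrt{2e\alpha_0}}<1-2\varepsilon.$$
Put $p=\lfloor\alpha_0k/L\rfloor$, $h=\lceil\varepsilon p\rceil$ and $\beta=\varepsilon/40$. We work on the events of Lemmas 3 and 4. The rest of the argument is deterministic.

**An approximate relation.** Start from $u_0=\sum_{i\in I_0}a_i$, and run matching pursuit (Mallat and Zhang, 1993) with short steps. Given $u_t$, use Lemma 3(a) to choose a row with $\langle a_{j_t},u_t\rangle\ge G\|u_t\|$. Set
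$$u_{t+1}=u_t-\lambda_ta_{j_t},\qquad\lambda_t=\varepsilon G\|u_t\|/k.$$
With $\kappa=\varepsilon(1-\varepsilon)G^2/k$, expanding the square gives $\|u_{t+1}\|^2\le(1-2\kappa)\|u_t\|^2$. Hence $\|u_{t+1}\|\le(1-\kappa)\|u_t\|$.

After $\lfloor k/8\rfloor$ steps we obtain $u=A^\top(\mathbf 1_{I_0}-w)$, where $w\ge0$ has at most $k/8$ nonzero entries. Summing the geometric series,
$$\|w\|_1\le\frac{\varepsilon G\|u_0\|}{k\kappa}\le\frac{\sqrt{pk/e}}{(1-\varepsilon)^2\sqrt{2L}}\le(1-2\varepsilon)p.\tag{5}$$
Since $\kappa\lfloor k/8\rfloor\ge\varepsilon L/10$, we also have
$$\|u\|\le ke^{-\varepsilon L/10}.\tag{6}$$

**A face that meets the data.** The set $S=I_0\cup\operatorname{supp}w$ has at most $k/4$ elements. Apply Lemma 3(c) with $b=1-\varepsilon$ on $I_0$ and $b=1$ on $S\setminus I_0$. Let $z$ be the resulting vector, and let $F_s$ be the face containing $\eta(Az)$. Then
$$|Z(s)|\le p+h-1\le\alpha_1k/L.$$
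By (5),
$$\langle u,z\rangle=\langle\mathbf 1_{I_0}-w,Az\rangle\ge(1-\varepsilon)p-\|w\|_1\ge\varepsilon p.$$

**Its center is missing.** Suppose that $s=\eta(Az')$. Then $z'\ne0$, and $Az'$ vanishes on $I_0$ and is positive on $S\setminus I_0$. It follows that $\langle u,z'\rangle\le0$.

Moreover, $(Az)_j(Az')_j\ge0$ for every $j$. Lemma 3(b) and (6) now give
$$\frac{\varepsilon p}{2R}\le\Big\langle u,\frac z{\|z\|}-\frac{z'}{\|z'\|}\Big\rangle\le ke^{-\varepsilon L/10}e^{-(1-\beta)L}.$$
This says that $\varepsilon p/(2k)\le e^{-\varepsilon L/20}$, which is false because $p/k\sim\alpha_0/L$. Therefore $F_s$ is cut. ∎

*Proof of Theorem 2, part 1.* Put $r=\lceil2\log n/L\rceil\ge2$. Then
$$\binom{k+1}r\Big/\binom nr\le\Big(\frac{k+1}n\Big)^r\le e^{-rL/2}\le\frac1n,$$
so (3) holds. Since $r\le3\log n/L$ and $\log n=L+\log k$, we have
$$r=o(k/L),\qquad r\log n=O(L+\log^2k)=o(k).$$

Fix $\alpha_1\in(1/(2e),\alpha)$. Each $V_J$ with $|J|=r$ is a random subspace with parameters $(n-r,k-r)$, so Lemma 5 applies to it. There are only $e^{o(k)}$ such sets $J$. Hence it is very likely that every $V_J$ cuts a face of dimension at most $(\alpha_1+o(1))k/L$.

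By (4), every $J$ is then contained in $Z(s)$ for a face cut by $V$, with
$$|Z(s)|\le r+(\alpha_1+o(1))k/L\le q-1\le k.$$
Proposition 3 shows that $V$ is identified at level $q$. ∎

### A.4 Constant error below the threshold

We use the following result of Donoho and Tanner (2009, Theorems 1.5 and 1.6). In our asymptotic regime, if $\limsup qL/k<1/(2e)$, then $\operatorname{conv}\{\pm a_j\}$ is centrally $q$-neighborly with $2n$ vertices, with probability tending to one. Equivalently, $V$ satisfies $\mathrm{NSP}(q)$ (Donoho, 2005; Foucart and Rauhut, 2013, Chapter 4).

We need this property with a constant margin. We obtain the margin by adding rows to $A$.

**Lemma 6.** Let $0<\alpha<1/(2e)$ and $q=\lfloor\alpha k/L\rfloor$. There is $\theta=\theta(\alpha)\in(0,1)$ such that, with probability tending to one,
$$\|c_I\|_1\le\theta\|c_{I^c}\|_1\quad\text{for all }c\in V^\perp\text{ and all }|I|\le q.$$

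*Proof.* Fix $\delta\in(0,1)$ with $(1+\delta)^3\alpha<1/(2e)$. Append independent Gaussian rows to $A$ to obtain a matrix $\tilde A$ with $\lceil ke^{(1+\delta)^2L}\rceil$ rows. Let $m=Mq$, where $M$ is a large fixed integer. With probability tending to one, the following three properties hold.

- The range of $\tilde A$ satisfies $\mathrm{NSP}(q+\lceil\delta q\rceil)$, by the theorem of Donoho and Tanner.
- The convex hull of the rows of $\tilde A$ contains the centered ball of radius $(1+3\delta/4)\sqrt{2L}$, by Lemma 3(a).
- We have $\|A_S\|\le(1+\delta/2)\sqrt{2mL}$ for all $|S|\le m$.

For the third property, a union bound gives
$$\|A_S\|\le\sqrt k+\sqrt m+\sqrt{2m\log(en/m)+2m}=\big(1+(2M\alpha)^{-1/2}+o(1)\big)\sqrt{2mL},$$
which suffices when $M$ is large.

Let $c\in\ker A^\top$. It is enough to treat the set $I$ of its $q$ largest entries in magnitude. As in Candès, Romberg and Tao (2006), split $I^c$ into consecutive blocks $H_1,H_2,\dots$ of size $m$, in decreasing order of magnitude. Then $\sum_{i\ge2}\|c_{H_i}\|\le\|c_{I^c}\|_1/\sqrt m$.

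By the second and third properties, there is a vector $w$ with
$$\tilde A^\top w=A^\top\sum_{i\ge2}c_{H_i},\qquad\|w\|_1\le\theta_0\|c_{I^c}\|_1,\qquad\theta_0=\frac{1+\delta/2}{1+3\delta/4}<1.$$
The vector $c_I+c_{H_1}+w$ lies in $\ker\tilde A^\top$. Applying the null space property to it gives
$$\|c_I\|_1\le\|c_{H_1}\|_1+\theta_0\|c_{I^c}\|_1.\tag{7}$$

Now apply the null space property to $c$ itself, adding to $I$ the $\lceil\delta q\rceil$ largest entries in $H_1$. These entries carry at least a fraction $\delta/M$ of $\|c_{H_1}\|_1$. With $\kappa=2\delta/M$, we get
$$\|c_I\|_1\le\|c_{I^c}\|_1-\kappa\|c_{H_1}\|_1.\tag{8}$$
Adding $\kappa$ times (7) to (8) proves the lemma with $\theta=(1+\kappa\theta_0)/(1+\kappa)$. ∎

*Proof of Theorem 2, part 2.* Fix $\lambda\in(1,1/\theta)$. Let $D$ be the diagonal matrix whose first $\lfloor n/2\rfloor$ entries equal $1$ and whose other entries equal $\lambda$. Put $V'=DV$.

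We have $\operatorname{sign}(V')=\operatorname{sign}(V)$ and $V'^\perp=D^{-1}V^\perp$. On the event of Lemma 6, both subspaces satisfy $\mathrm{NSP}(q)$, because $\lambda\theta<1$. Proposition 2 gives $\mathcal Y_q(V')=\mathcal Y_q(V)$.

Since $n/k\to\infty$, the singular value bounds for the two halves of $A$ give
$$\Big\|\frac1nA^\top D^iA-\frac{1+\lambda^i}2\,\mathrm{Id}\Big\|\to0\quad\text{in probability, for }i=0,1,2.$$
The cosines of the principal angles between $V$ and $V'$ are the singular values of
$$(A^\top A)^{-1/2}A^\top DA\,(A^\top D^2A)^{-1/2}.$$
They therefore converge uniformly, in probability, to $(1+\lambda)/\sqrt{2(1+\lambda^2)}$. This limit is less than $1$ and depends only on $\alpha$. ∎
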